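\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\PR}{\mathcal P_{\R}}
\newcommand{\dGL}{\textsf{dGL}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Next}{Next}

\title{Control Envelopes of Bounded Size\\ for Hybrid Games with a Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control envelope is useful at runtime only if it can be evaluated, yet the maximal envelope of a hybrid game can be a Cantor set.
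This paper shows that a relative margin always yields an envelope in quantifier-free real arithmetic, of a size that does not depend on the dynamics.
The setting is a round-based game with $n$ real variables, at most $m$ modes and priorities, a parity objective and arbitrary moves.
A policy has \emph{margin} $\varepsilon$ if its moves remain available when translated by $\varepsilon$ times the convex hull of the differences of its own transitions.
These translations preserve every affine law that the transitions obey, and they perturb slow variables only slowly.
The main theorem is that every bounded winning policy with margin $\varepsilon$ is covered by a sound envelope whose size is at most a computable function of $n$, $m$ and $\varepsilon$.
No convexity, continuity, controllability or stability is assumed.
The envelope carries ranks, so every play that it admits is won, liveness included.
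Consequently, if a round is a loop-free game of differential game logic whose differential equations have polynomial solutions, then one computable formula is sound for all values of the symbolic parameters and covers all such policies.
The proof combines a normal form based on the Kreiss matrix theorem with a reduction of games with arbitrarily separated time scales and rotations to finite parity games.
The size bound is far from practical.
\end{abstract}

\section{Introduction}

A controller for a car or a train can be specified as a winning strategy in a hybrid game, where Angel takes the decisions of the controller and Demon those of the environment.
A \emph{control envelope} describes many strategies at once, so that an unverified controller can run inside it.
Kabra, Laurent, Mitsch and Platzer \cite{KLMP} represent envelopes by \emph{subvalue maps}, which attach to each point of a game a formula for states from which Angel can still win.
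They show that a most permissive map exists, but its formulas belong to differential game logic (\dGL) \cite{Platzer} and cannot be evaluated in general.
For use at runtime they turn to $\PR$, the quantifier-free formulas of real arithmetic, and build maps from heuristically guessed loop invariants.
Their envelopes are \emph{parametric}: one formula serves all values of the sampling period, the actuator limits and the other symbolic constants.

This leaves open when a good $\PR$ envelope exists at all.
Parameters make it a question about size.
A formula has a fixed length, so a parametric envelope requires envelopes of bounded size for all instances.
These include instances in which the sampling period tends to zero, time scales drift apart, or two frequencies approach a resonance.
The usual route to completeness gives no such bound.
It lets Demon add noise of size $\delta$ to every variable in every round, and replaces the state space by a grid of width about $\delta$ \cite{Liu}.
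When the period shrinks, $\delta$ must shrink with it and the grid grows without limit.
When the plant has an undamped mode that Angel cannot influence, any $\delta>0$ lets Demon drive that mode out of every bounded set.

This paper proves a size bound that depends only on the number of variables, the number of modes and priorities, and a \emph{relative} margin.
The margin is measured against the transitions that a winning policy itself uses.
It therefore has no units, follows the time scale of each variable, and leaves linear dynamics exact.
The results concern round-based games with parity objectives, and policies whose states form a bounded set.
The contributions are as follows.
\begin{enumerate}
\item Every such policy with margin $\varepsilon$ is covered by a $\PR$ envelope of size at most $N(n,m,\varepsilon)$ that is sound for the unperturbed game and enforces liveness (Section~\ref{sec:margins}).
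\item Every bounded transition relation without dead ends is, in suitable coordinates, a rotation plus a drift with one rate per coordinate. The constants depend only on the dimension (Section~\ref{sec:normal}).
\item Games with noisy counters of arbitrary rates and clocks of arbitrary frequencies, read with finite precision, have certificates of bounded size (Section~\ref{sec:counter}).
\item For loop-free \dGL{} rounds with polynomial solutions, one computable parametric envelope covers all bounded winning policies with margin $\varepsilon$. For linear plants, the margin amounts to slack in the constraints and in the disturbance bound (Section~\ref{sec:synthesis}).
\end{enumerate}
The function $N$ is computable but enormous. These are existence and completeness results, and no implementation is claimed.

\section{Games and Ranked Subvalue Maps}
\label{sec:games}

Fix a set $Q$ of at most $m$ \emph{modes}, each with a priority $\pr(q)\in\{1,\dots,m\}$.
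A \emph{position} is a pair $(q,x)\in Q\times\R^n$.

\begin{definition}[Game]
A \emph{game} assigns to each position $s$ a family $\M(s)$ of sets of positions, closed under supersets.
In a round from $s$, Angel picks $X\in\M(s)$ and Demon picks the next position in $X$.
A player who cannot pick loses.
Angel wins an infinite play if the largest priority that occurs infinitely often is even.
\end{definition}

The family $\M(s)$ consists of the sets that Angel can force in one round, and no regularity is required of it.
In \dGL, the formula $\langle\alpha\rangle X$ says that Angel can force $X$ in the hybrid game $\alpha$.
The safety problem $\langle\alpha^\times\rangle\phi$, in which Demon repeats $\alpha$ as often as he likes, has one mode of even priority and $\M(x)=\{X: x\models\phi\land\langle\alpha\rangle X\}$.
Odd priorities express loops that Angel must eventually leave.

For vectors $r,r'$ of nonnegative reals indexed by the odd priorities, write $r'\preceq_p r$ if
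\begin{equation}\label{eq:order}
r'_j\le r_j\ \text{ for every index } j>p,\qquad\text{and}\qquad r'_p\le r_p-1\ \text{ if $p$ is an index.}
\end{equation}

\begin{definition}[Ranked subvalue map]
A \emph{ranked subvalue map} is a set $Z$ of triples $(q,x,r)$ such that, for every $(q,x,r)\in Z$,
\[
\Next_Z(q,r)=\{(q',x') : (q',x',r')\in Z\text{ for some } r'\preceq_{\pr(q)}r\}\ \in\ \M(q,x).
\]
It \emph{covers} $(q,x)$ if $(q,x,r)\in Z$ for some $r$.
\end{definition}

A monitor for $Z$ stores $r$. It admits any move that forces $\Next_Z(q,r)$, and after the round it replaces $r$ by a witnessing $r'$.
For the safety problem there are no ranks, and the condition is $Z\to\phi\land\langle\alpha\rangle Z$, the invariant condition for Demon loops in \cite{KLMP}.
For odd priorities, the ranks replace the requirement of \cite{KLMP} that some exit strategy remains inside the envelope.

\begin{lemma}[Ranked subvalue maps are sound]\label{lem:sound}
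From a position covered by a ranked subvalue map, the monitor always admits a move, and Angel wins every play that it admits.
Any union of ranked subvalue maps is a ranked subvalue map.
\end{lemma}

A set has \emph{size} at most $N$ if it is defined by a $\PR$ formula with at most $N$ symbols.
Arbitrary real constants may occur, and each counts as one symbol.
Finite data such as modes are coded by integers.
Up to the values of their constants, there are finitely many formulas of each length.
By quantifier elimination \cite{Tarski}, a first-order formula of length $N$ with real constants therefore defines a set whose size is at most a computable function of $N$.

\section{Overview}
\label{sec:overview}

Consider a drone at height $h$ above the deck of a ship. One round lasts $T$ seconds:
\[
h:=h+Tv+\tfrac{T^2}{2}(u+w);\qquad v:=v+T(u+w);\qquad (c_j,s_j):=U_j(c_j,s_j)\quad(j=1,2).
\]
Angel picks a bounded thrust $u$ and Demon a bounded gust $w$.
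The rotations $U_1,U_2$ model two waves, and the deck is at height $c_1+c_2$.
Angel must stay between the deck and a ceiling, avoid a nonconvex region of heights and speeds, and come close to the deck infinitely often.
The period, the bounds and both rotations are symbolic.

Noise on the wave variables would let Demon lift the deck above the ceiling.
A grid fine enough to register one round has unboundedly many cells as $T\to0$.
Moreover, the motion of the deck depends on arithmetic relations between the two frequencies.
Theorem~\ref{thm:parametric} and Proposition~\ref{prop:linear} nevertheless give one sound formula for all parameter values.
It covers every position from which Angel can win with relative slack $\varepsilon$ in the constraints and in the gust bound.
The proof has three steps.

\paragraph{Separating rotation from drift (Section~\ref{sec:normal}).}
In suitable complex coordinates, a round rotates coordinate $i$ and moves it by at most a rate $\eta_i$.
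The margin lets Angel absorb errors proportional to $\eta_i$ in that coordinate forever.
In a frame that rotates along, the coordinates become slow \emph{counters} and the angles become \emph{clocks}.

\paragraph{Removing one time scale at a time (Section~\ref{sec:counter}).}
A fast counter can be rounded to a grid and stored in the finite control.
When everything is slow, the game is compared with a faster one, in which each cycle of the finite control is stretched to last $R$ rounds.
A player imitates the faster game by \emph{rewinding} it after most cycles, and letting a cycle count once cycles of its type have used up $R$ rounds.
Both players can do this, and $R$ enters the description only as a real constant.

\paragraph{Making angles algebraic (Section~\ref{sec:clocks}).}
Angles are transcendental functions of the state.
The reduction tolerates small errors in the clocks, provided that they respect all near-resonances of low order.
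This leaves room to replace angles by semialgebraic functions.

\medskip\noindent
All proofs are in Appendix~\ref{app:proofs}.

\section{Margins and Envelopes of Bounded Size}
\label{sec:margins}

\begin{definition}[Winning policy]
A \emph{policy} $\Pi$ is a set of pairs $(s,X)$ with $\emptyset\ne X\in\M(s)$.
Its \emph{domain} $\dom\Pi$ is the set of first components.
It is \emph{winning} if $X\subseteq\dom\Pi$ for all its pairs and, from every position in $\dom\Pi$, Angel has a winning strategy that uses only pairs of $\Pi$.
It is \emph{bounded} if its domain is bounded.
\end{definition}

As in \cite{KLMP}, only some way of following $\Pi$ has to win.
Plays that follow a winning policy never end.
A goal that ends the game is modeled by an extra mode of even priority in which Angel can force every set.

\begin{definition}[Margin]\label{def:margin}
The \emph{transitions} and the \emph{spread} of $\Pi$ are
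\[
\Delta=\{(x,x'):((q,x),X)\in\Pi,\ (q',x')\in X\}\subseteq\R^{2n},\qquad C=\conv(\Delta-\Delta).
\]
The policy has \emph{margin} $\varepsilon$ if
\[
X+e'\in\M(q,x+e)\qquad\text{for all }((q,x),X)\in\Pi\text{ and }(e,e')\in\varepsilon C,
\]
where $X+e'=\{(q',x'+e'):(q',x')\in X\}$.
\end{definition}

Angel can meet this condition by adjusting her input.
She can also meet it by planning with sets $X$ that are larger than necessary, that is, by planning against a stronger Demon.
Three observations place the definition.
\begin{enumerate}
\item It is invariant under affine changes of coordinates.
\item If all transitions satisfy $x'-Ax\in Y$ for a matrix $A$ and a set $Y$, then $e'-Ae\in\varepsilon\conv(Y-Y)$.
So the linear part is not perturbed, and the remainder is perturbed in proportion to its own range.
For $A=I$, each variable is perturbed in proportion to its largest step.
\item It is weaker than robustness to uniform noise.
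If the condition holds for all $e,e'$ of norm at most $\delta$, and the domain has diameter at most $d$, then $\Pi$ has margin $\delta/d$.
\end{enumerate}

\begin{theorem}[Envelopes of bounded size]\label{thm:main}
There is a computable function $N(n,m,\varepsilon)$ of $n$, $m$ and a rational $\varepsilon>0$ with the following property.
In any game with $n$ variables and at most $m$ modes and priorities, the domain of every bounded winning policy with margin $\varepsilon$ is covered by a ranked subvalue map of size at most $N(n,m,\varepsilon)$.
\end{theorem}

The map is a ranked subvalue map of the game itself, with no perturbation.
The spread is formed from the transitions of all modes together, and this matters.

\begin{proposition}[Limits]\label{prop:limits}
There is a safety game with one variable and two modes that has a bounded winning policy whose domain is covered by no semialgebraic ranked subvalue map.
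This policy would have margin $1$ if the spread were formed separately for each source mode.
\end{proposition}

\section{A Normal Form for Transitions}
\label{sec:normal}

On $\R^k$ and $\C^k$, $|\cdot|$ denotes the largest modulus of a coordinate. The set $\D$ is the unit ball of this norm in $\C^k$.

\begin{lemma}[Rotation and drift]\label{lem:normal}
There is a computable $\kappa=\kappa(n)$ with the following property.
Let $\Delta\subseteq\R^n\times\R^n$ be nonempty and bounded, suppose that every second component of $\Delta$ is also a first component, and let $C=\conv(\Delta-\Delta)$.
Then there are
\begin{itemize}
\item an affine subspace $x_*+V$ of some dimension $n'\le n$ that contains all components of $\Delta$,
\item real-linear maps $P:V\to\C^{n'}$ and $\pi:\C^{n'}\to V$ with $\pi P=\mathrm{id}$, and
\item a complex matrix $\Lambda$, a diagonal unitary matrix $U$, and $H=\mathrm{diag}(\eta_i)$ with $0\le\eta_i\le1$,
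\end{itemize}
such that the following hold, where $\xi(x)=P(x-x_*)$.
\begin{enumerate}
\item[(a)] If $(x,x')\in\Delta$, then $|\xi(x)|\le\frac1{10}$ and $\xi(x')=U(\xi(x)+Hy)$ for some $y$ with $|y|\le\frac1{10}$.
\item[(b)] $(\pi f,\pi\Lambda f)\in\kappa C$ for all $f\in\D$.
\item[(c)] The moduli of the entries in row $i$ of $\Lambda-U(I-H)$ sum to at most $\eta_i/2$.
\end{enumerate}
\end{lemma}

The same rates appear in (a) and (c).
By (a), coordinate $i$ drifts at a rate of at most $\eta_i$.
By (b), the margin lets Angel make a small deviation $f$ evolve as $f\mapsto\Lambda f$.
By (c), this evolution damps coordinate $i$ at a rate comparable to $\eta_i$.
Some rates may be zero, and nothing is known about their ratios or about $U$.

\section{Counter Games}
\label{sec:counter}

Let $\T=\R/\Z$, with points represented in $[0,1)$ in formulas.
For a real $t$, let $\|t\|_\Z$ be its distance to the nearest integer.
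Distances in $\T^k$ are maxima over the coordinates.

\subsection{Certificates}

\begin{definition}[Counter game]
A \emph{counter game} $\Gamma$ consists of
\begin{itemize}
\item a finite control set $Q$, a positive integer $J$, and a noise bound $\nu$ with $1/\nu$ a positive integer;
\item $k$ counters with rates $\eta\in[0,1]^k$, where $H=\mathrm{diag}(\eta)$, and $l$ clocks with increment $\theta\in\R^l$;
\item a finite set $O\subseteq Q\times[-1,1]^k\times\{1,\dots,m\}$ of \emph{outcomes} $(q',y,p)$, where $p$ is the priority; and
\item for each $q\in Q$ and each \emph{reading} $g\in\T^{k+l}$ with coordinates in $\frac1J\Z$, a family $\A(q,g)$ of subsets of $O$, closed under supersets.
\end{itemize}
Positions are triples $(q,z,\varphi)\in Q\times\T^k\times\T^l$.
Angel \emph{forces} $Y\subseteq O$ at $(q,g)$ if $Y\in\A(q,g)$. Demon forces $Y$ if $O\setminus Y\notin\A(q,g)$.
The \emph{format} of $\Gamma$ is the largest of $|Q|,|O|,k,l,m,J,1/\nu$.
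\end{definition}

The format ignores $\eta$ and $\theta$. The admissible clock errors form the symmetric convex polytope
\[
\Theta_M(\theta)=\{d\in\R^l: |a\cdot d|\le\|a\cdot\theta\|_\Z/M\ \text{ for all }a\in\Z^l\text{ with }|a|\le M\},
\]
which shrinks as the positive integer $M$ grows.
Angel's ranks are indexed by the odd priorities and Demon's by the even ones. Both are compared by \eqref{eq:order}.

\begin{definition}[Certificate]
A \emph{$(\rho,M)$-certificate} for a player is a set $Z$ of tuples $(q,z,\varphi,r)$, whose ranks $r$ lie in some bounded set, such that every tuple has a \emph{witness} $(g,Y)$.
This means the following.
\begin{enumerate}
\item The reading $g$ is within distance $\rho$ of $(z,\varphi)$, and the player forces $Y$ at $(q,g)$.
\item For all $(q',y,p)\in Y$ and $d\in\Theta_M(\theta)$, there are $w\in[-\nu,\nu]^k$ and $r'\preceq_p r$ with
\[
(q',\ z+H(y+w),\ \varphi+\theta+d,\ r')\in Z.
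\]
\end{enumerate}
The game is \emph{$(\rho,N)$-solved} if both players have $(\rho,N)$-certificates of size at most $N$, and every position occurs in at least one of the two.
\end{definition}

Thus the owner of a certificate chooses the reading and the noise, and has to withstand the clock errors.

\begin{theorem}[Time scales do not matter]\label{thm:counter}
Every counter game is $((k+l+1)/J,N)$-solved, where $N$ is a computable function of its format.
\end{theorem}

The proof is by induction on $k+l$ and uses the next two constructions.

\subsection{Absorption}

Let $J'$ be a positive multiple of $J$.
A counter is \emph{$J'$-coarse} if $\eta_i=0$ or $\nu\eta_i\ge1/J'$.
A clock is $J'$-coarse if $J'\theta_i\in\Z$.

\begin{lemma}[Absorbing a coarse coordinate]\label{lem:absorb}
Suppose that $\Gamma$ has a $J'$-coarse coordinate.
Then there is a counter game $\Gamma'$ with the same $J$ and one coordinate fewer, whose format is computably bounded in terms of $J'$ and the format of $\Gamma$, with the following property.
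If $\Gamma'$ is $(\rho,N')$-solved and $\rho\ge1/J$, then $\Gamma$ is $(\rho,N)$-solved, where $N$ is computable from $N'$, $J'$ and the format of $\Gamma$.
\end{lemma}

\subsection{Acceleration}

A \emph{type} is a pair $c=(v_c,p_c)$, where $v_c\in[-1,1]^k\cap\frac\nu8\Z^k$ and $p_c$ is a priority.
Let $\mathcal T$ be the set of types, and put
\[
\delta=\frac1{4J(|\mathcal T|+1)},\qquad N_0=\frac{24|Q|}{\delta\nu}.
\]
Dirichlet's approximation theorem gives an integer $1\le b\le N_0^l$ and a decomposition $\theta=\theta^\circ+\omega$ with $b\theta^\circ\in\Z^l$ and $|\omega|\le1/(bN_0)$.
Let $\mu=\max(|\eta|,|\omega|)$.
Call $\Gamma$ \emph{slow} if $|\eta|<N_0^{-l-1}$ and $\mu>0$.
In that case $\mu\le1/(bN_0)$. With $L=b|Q|$ and $R=\delta/\mu$, this gives
\begin{equation}\label{eq:R}
R\ge24L/\nu .
\end{equation}

\begin{definition}[Accelerated game]\label{def:accelerate}
Let $\Gamma$ be slow, and fix $q_0\in Q$ and a reading $\hat g$.
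A sequence of outcomes $o_i=(q_i,y_i,p_i)$, $1\le i\le t$, is \emph{closed} if $b$ divides $t$ and $q_t=q_{t_0}$ for a multiple $t_0$ of $b$ with $0\le t_0<t$. Otherwise it is \emph{open}.
A \emph{stack} is a sequence with no closed proper prefix, so it has length at most $L$.

In a closed stack $t_0$ is unique, and $o_{t_0+1},\dots,o_t$ is its \emph{cycle}.
The type $c$ of the cycle consists of a grid point $v_c$ nearest to the mean of $y_i$ over the cycle, and the largest priority $p_c$ on the cycle.
The \emph{result} of the stack is $(q_t,v_c,\max_{i\le t}p_i)$.

Let $g_t=\hat g+(0,[t\theta^\circ])$, where $[\cdot]$ rounds to a nearest point of $\frac1J\Z^l$.
A player \emph{secures} a set $\hat Y$ from a closed stack if its result is in $\hat Y$.
The player secures $\hat Y$ from an open stack of length $t$ if the player forces at $(q_t,g_t)$ the set of outcomes $o$ such that the player secures $\hat Y$ from the stack extended by $o$.

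The game $\hat\Gamma$ has the same $Q$ and $J$, rates $R\eta$, increment $R\omega$, noise bound $\nu/8$ and outcomes $Q\times\mathcal T$.
Its family $\hat\A(q_0,\hat g)$ consists of the sets that Angel secures from the empty stack.
\end{definition}

\begin{lemma}[Rewinding]\label{lem:rewind}
If $\Gamma$ is slow and $\hat\Gamma$ is $(\rho,\hat N)$-solved, then $\Gamma$ is $(\rho+1/J,N)$-solved, where $N$ is computable from $\hat N$ and the format of $\Gamma$.
\end{lemma}

The fastest coordinate of $\hat\Gamma$ has rate $\delta$ or increment $\pm\delta$, so it can be absorbed.
It is essential that the number of types does not depend on $b$, since $b$ is chosen after $\delta$.

\subsection{Algebraic Clocks}
\label{sec:clocks}

For $\varphi\in\T^l$, let $E_\varphi$ be the diagonal matrix whose $j$th entry is the unit complex number at angle $\varphi_j$, measured in full turns.

\begin{lemma}[Algebraic clocks]\label{lem:chart}
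For $\theta\in\R^l$, an integer $M\ge1$ and a rational $\gamma>0$, there is a map $\chi:\T^l\to\T^l$ such that:
\begin{enumerate}
\item $\chi(\varphi)$ is within distance $\gamma$ of $\varphi$ for every $\varphi$;
\item for every $\varphi$ there is $d\in\Theta_M(\theta)$ with $\chi(\varphi+\theta)=\chi(\varphi)+\theta+d$; and
\item the size of $\{(E_\varphi,\chi(\varphi)):\varphi\in\T^l\}$ is at most a computable function of $l$, $M$ and $\gamma$.
\end{enumerate}
\end{lemma}

\section{Parametric Synthesis}
\label{sec:synthesis}

A \emph{symbolic game} is given by modes, priorities and a loop-free \dGL{} game $\alpha$ that describes one round.
The game $\alpha$ updates $(q,x)$, reads parameters $\mathsf p$ without changing them, and may use local variables that it writes before reading.
Its coefficients are rational, its tests are formulas of real arithmetic, and its differential equations have polynomial solutions.
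Each value of $\mathsf p$ defines a game by $\M(s)=\{X:s\models\langle\alpha\rangle X\}$.
Neither the parameters nor the states need to be bounded.

\begin{theorem}[One envelope for all parameter values]\label{thm:parametric}
From a symbolic game and a rational $\varepsilon>0$, one can compute a $\PR$ formula $Z(\mathsf p,q,x,r)$ with rational coefficients such that, for every value of $\mathsf p$:
\begin{enumerate}
\item $Z(\mathsf p,\cdot)$ is a ranked subvalue map; and
\item it covers the domain of every bounded winning policy with margin $\varepsilon$.
\end{enumerate}
\end{theorem}

Different positions may be covered through different policies, each with its own spread.
So the margin that a position needs is relative to the maneuver that wins from it, and not to the whole state space.

\subsection{Linear Plants}

A \emph{linear game} has matrices $A,B$, constraint sets $K_q$, a nonempty disturbance set $D$, and a graph on the modes in which each mode has an owner and at least one successor.
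In a round from $(q,x)$, Angel picks $u$ with $(x,u)\in K_q$ and Demon picks $w\in D$.
The state becomes $Ax+Bu+w$, and then the owner of $q$ picks the next mode.

\begin{proposition}[Slack gives a margin]\label{prop:linear}
Let $K'_q$ and $D'$ be bounded, let $K'=\bigcup_qK'_q$, and suppose that $D\subseteq D'$ and
\[
K'_q+\varepsilon\conv(K'-K')\subseteq K_q\quad\text{for all }q,\qquad D+\varepsilon\conv(D'-D')\subseteq D'.
\]
Then Angel's winning region for $K'_q$ and $D'$ is the domain of a bounded winning policy with margin $\varepsilon$ in the game for $K_q$ and $D$.
\end{proposition}

The matrices are arbitrary and are not perturbed, the sets need not be convex, and $D=D'=\{0\}$ is allowed.
By Theorem~\ref{thm:main}, an envelope of size at most $N(n,m,\varepsilon)$ lies between the two winning regions.

\subsection{Variable Latency}

In the time-triggered safety games of \cite{KLMP,CESAR}, Angel picks an input $u$ from a fixed set and Demon runs the plant for any duration in $[0,T]$.
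A margin per round is too strong a demand here, because rounds can take no time.
The theorems should instead be applied to the \emph{patient} game with a parameter $T_0>0$.
In it, Angel must pick an input that keeps the plant safe throughout $[0,T+T_0]$, and Demon picks a duration in $[T_0,T+T_0]$.

\begin{proposition}[Variable latency]\label{prop:latency}
Suppose that the plant is autonomous with polynomial solutions, and that the safe set and the input set are given in $\PR$.
From a $\PR$ subvalue map $S$ of the patient game, one can compute a $\PR$ subvalue map $S^+\supseteq S$ of the time-triggered game, uniformly in the parameters.
\end{proposition}

\section{Related Work}

I know of no earlier size bound for envelopes of nonconvex or parity games that is independent of the dynamics under a relative margin.
The closest results, and the sources of the methods, are the following.
\begin{itemize}
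\item \emph{Symbolic envelope synthesis} \cite{KLMP,CESAR,LLM} produces sound parametric envelopes, and can sometimes certify their optimality.
It does not guarantee that a suitable $\PR$ invariant exists.
Theorem~\ref{thm:parametric} gives that guarantee for bounded policies with a margin.
\item \emph{Robustness} restores decidability or completeness for the safety of hybrid systems \cite{Franzle,Ratschan}, for temporal logic synthesis \cite{Liu}, for reachability in differential dynamic logic \cite{AP}, and for bounded-time safety of differential equations \cite{PQ}.
Several of these results handle general nonlinear differential equations, which Theorem~\ref{thm:parametric} does not.
The size of their abstractions or proofs depends on the instance.
\item \emph{Set invariance for linear systems} is the closest line of work.
Rungger and Tabuada \cite{RT} approximate maximal robust controlled invariant sets of controllable systems, under possibly nonconvex constraints with arbitrarily small slack.
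Blanchini \cite{Blanchini} and Liu and Ozay \cite{LO} treat convex constraints, with rates that depend on the system.
Proposition~\ref{prop:linear} and Theorem~\ref{thm:main} drop controllability, allow parity objectives, and bound the size independently of the system.
Absorbing errors by feedback around a nominal motion is the idea of control with a guide \cite{KS} and of tube control \cite{Mayne}.
\item The \emph{Kreiss matrix theorem} \cite{Kreiss,RM} is the model for a bound that depends only on the dimension.
Lemma~\ref{lem:normal} carries it over to transition relations by means of an inequality of Boyd and Doyle \cite{BD}.
Ahmadi and Jungers \cite{AJ} show that Lyapunov functions of switched linear systems admit no such bound, which agrees with Proposition~\ref{prop:limits}.
\item \emph{Cycle decompositions} of plays go back to Ehrenfeucht and Mycielski \cite{EM}.
Removing one coordinate at a time by Dirichlet approximation follows Frank and Tardos \cite{FT}.
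The ranks are a variant of progress measures \cite{Jurdzinski}.
Acceleration \cite{HD} and ranking certificates \cite{CGKSZ} are used to solve individual infinite-state games.
Here they give a bound that holds across all games of a format.
\end{itemize}

\section{Conclusion and Future Work}

A bounded winning policy with a relative margin is always covered by a quantifier-free envelope, whose size depends only on the dimension, the modes, the priorities and the margin.
Parametric envelopes therefore exist under that hypothesis, and can be computed for symbolic games.
The proof makes no attempt to keep $N$ small, and its true growth is open.
Another open problem is to treat latency chosen by Demon without letting the variation in timing enter the spread.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Soundness and Limits}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
The monitor keeps $(q,x,r)\in Z$, so the move $\Next_Z(q,r)$ is always available.
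Suppose that the largest priority $j$ occurring infinitely often is odd.
Then $r_j$ eventually never increases, and it drops by at least $1$ infinitely often. This contradicts $r_j\ge0$.
The claim about unions holds because $\Next_Z$ is monotone in $Z$ and $\M(s)$ is closed under supersets.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
In mode $q\in\{0,1\}$, Angel must pass the test $-1\le x\le2$. Then $x:=3x-2q$, and she picks the next mode.
From outside $[0,1]$ the state escapes to infinity.
So the winning region consists of the left half of the middle-thirds Cantor set in mode $0$ and the right half in mode $1$.
Let $\Pi$ consist of the singleton moves inside this region.
By Lemma~\ref{lem:sound}, a map that covers $\dom\Pi$ covers exactly this region, which is not semialgebraic.
The spread of either mode alone is $\{(e,3e):|e|\le1/3\}$, and these translations keep every move available.
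\end{proof}

\subsection{The Normal Form}

In this subsection $\|\cdot\|$ is a Euclidean norm or the induced operator norm. Four known results are used.
\begin{description}
\item[John \cite{John}.] For a symmetric convex body in dimension $d$, there is a Euclidean norm whose unit ball lies in the body and whose ball of radius $\sqrt d$ contains it.
\item[Linear-quadratic control \cite{LR}.] Suppose that every initial state of $x_{t+1}=Ax_t+Gu_t$ has a square-summable trajectory.
Then there are $F$, $\Sigma\succeq0$ and $\Omega\succeq I$ such that $A+GF$ has spectral radius below $1$ and every square-summable trajectory satisfies
\begin{equation}\label{eq:lq}
\textstyle\sum_t(\|x_t\|^2+\|u_t\|^2)=x_0^\top\Sigma x_0+\sum_t\|\Omega^{1/2}(u_t-Fx_t)\|^2 .
\end{equation}
\item[Boyd and Doyle \cite{BD}.] For a stable discrete-time linear system with one input, one output and at most $n$ states, the $\ell^1$ norm of the impulse response is at most $2n+1$ times the $\ell^2$ gain.
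\item[Kreiss \cite{Kreiss,RM}.] For all $n$ and $K$ there is $K'$ with the following property.
If a matrix $A$ of order at most $n$ satisfies $(|z|-1)\|(zI-A)^{-1}\|\le K$ for all $|z|>1$, then there is a complex matrix $P$ with $\|P\|,\|P^{-1}\|\le K'$ such that $\Lambda=PAP^{-1}$ is upper triangular and
$|\Lambda_{ij}|\le K'\min(1-|\Lambda_{ii}|,1-|\Lambda_{jj}|)$ for $i<j$.
The hypothesis holds if $\|A^t\|\le K$ for all $t\ge0$.
\end{description}
For fixed integers $n,K,K'$, the implication in the Kreiss theorem is a sentence of real arithmetic. So $K'$ can be computed by search.

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
The constants $\kappa_i$ below are computable and depend only on $n$.

\emph{Step 1: a linear system.}
Let $\bar C$ be the closure of $C$. Since $C$ is convex and symmetric, $\bar C\subseteq2C$.
Let $W$ be the first projection of $\bar C$. By the hypothesis on $\Delta$, the second projection lies in $W$.
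Let $V$ be the span of $W$, and let $\mathcal L\subseteq V\times V$ be the span of $\bar C$.
If $V=0$, then $\Delta$ is a single pair $(x_*,x_*)$ and there is nothing to prove.

Give $\mathcal L$ the Euclidean norm from John's theorem for $\bar C$, and put $\kappa_0=\sqrt{2n}$.
Let $\mathcal L_0$ be the kernel of the first projection on $\mathcal L$.
Identify its orthogonal complement with $V$ through that projection, and give $V$ the resulting norm.
For suitable linear maps $A$ and $G$, the elements of $\mathcal L$ are then the pairs $(x,Ax+Gu)$ with $x\in V$ and $u\in\mathcal L_0$, and their squared norm is $\|x\|^2+\|u\|^2$.

Every element of $\bar C$ can be continued by another element of $\bar C$.
So every $(x_0,u_0)$ of norm at most $1$ starts a trajectory of $x_{t+1}=Ax_t+Gu_t$ with
\begin{equation}\label{eq:traj}
\|(x_t,u_t)\|\le\kappa_0\quad\text{for all }t.
\end{equation}

\emph{Step 2: a bounded feedback.}
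We show that there is $F$ such that $A_F=A+GF$ satisfies
\begin{equation}\label{eq:feedback}
\|F\|\le\kappa_1,\qquad\sup_t\|A_F^t\|\le\kappa_1,\qquad\sum_t\|A_F^tG\|\le\kappa_1 .
\end{equation}
Fix $0<\sigma<1$.
Multiplying the trajectories \eqref{eq:traj} by $\sigma^t$ gives square-summable trajectories of $(\sigma A,\sigma G)$ that obey the same bound.
Take $F$ and $\Omega$ as in \eqref{eq:lq} for this system.
For a square-summable sequence $v$, let $\Psi v$ be the trajectory $(x_t,u_t)_t$ with $x_0=0$ and $u_t=Fx_t+\Omega^{-1/2}v_t$.
By \eqref{eq:lq}, the convolution $\Psi$ is an isometry for the $\ell^2$ norm.
It has at most $2n^2$ scalar entries, each a stable system with at most $n$ states.
By the inequality of Boyd and Doyle, its impulse response satisfies $\sum_t\|\Psi_t\|\le\beta$, where $\beta=2n^2(2n+1)$.
Hence $\Psi$ and its adjoint $\Psi^*$ increase supremum norms by a factor of at most $\beta$.

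Every square-summable trajectory is $\mathbf y=\mathbf y^\circ+\Psi v$, where $\mathbf y^\circ$ is the trajectory from $x_0$ under $u=Fx$, and $v_t=\Omega^{1/2}(u_t-Fx_t)$.
By \eqref{eq:lq}, $\mathbf y^\circ$ is orthogonal to the range of $\Psi$, so $v=\Psi^*\mathbf y$.
For the discounted trajectories \eqref{eq:traj}, this gives
\[
\sup_t\|v_t\|\le\beta\kappa_0,\qquad\sup_t\|\mathbf y^\circ_t\|\le(1+\beta^2)\kappa_0=:\kappa_1 .
\]
Letting $x_0$ range over the unit ball bounds $\|F\|$ and all $\|(\sigma A_F)^t\|$ by $\kappa_1$.
Taking $x_0=0$ and letting $u_0$ range over the unit ball gives $\|\Omega^{1/2}\|\le\beta\kappa_0$.
The state component of $\Psi_{t+1}$ is $(\sigma A_F)^t\sigma G\,\Omega^{-1/2}$, so $\sum_t\|(\sigma A_F)^t\sigma G\|\le\beta^2\kappa_0\le\kappa_1$.
Now let $\sigma\to1$ along a sequence on which $F$ converges.
The bounds pass to the limit for each power and each partial sum, which proves \eqref{eq:feedback}.

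\emph{Step 3: coordinates.}
Apply the Kreiss theorem to $A_F$, obtaining $P$, $\Lambda$ and $K'\ge1$.
Put $\eta_i=1-|\Lambda_{ii}|$, and choose $U$ with $\Lambda_{ii}=U_{ii}(1-\eta_i)$.
Replace $P$ by $\mathrm{diag}(1,c,c^2,\dots)P$ with $c=2nK'$.
This divides each entry of $\Lambda$ above the diagonal by at least $c$, and gives (c).
Let $\pi f$ be the real part of $P^{-1}f$. Then $\pi P=\mathrm{id}$ on $V$ and $\pi\Lambda=A_F\pi$.
For $f\in\D$, the pair $(\pi f,\pi\Lambda f)$ is the element of $\mathcal L$ with $x=\pi f$ and $u=F\pi f$.
Its norm is at most some $\kappa_2$, so it lies in $\kappa_2\bar C\subseteq2\kappa_2C$. This gives (b).

\emph{Step 4: the drift.}
For $u\in\mathcal L_0$, \eqref{eq:feedback} gives $\sum_t|\Lambda^tPGu|\le\kappa_3\|u\|$. For each $i$,
\[
PGu=(U_{ii}I-\Lambda)\sum_{t\ge0}U_{ii}^{-t-1}\Lambda^tPGu .
\]
By (c), the moduli in row $i$ of $U_{ii}I-\Lambda$ sum to at most $\frac32\eta_i$.
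So $|(PGu)_i|\le\frac32\kappa_3\eta_i\|u\|$.
Any $(e,e')\in\bar C$ has $e'=A_Fe+G(u-Fe)$ with $\|e\|,\|u\|\le\kappa_0$. Therefore
\[
Pe\in\kappa_4\D,\qquad Pe'-UPe=(\Lambda-U)Pe+PG(u-Fe)\in\kappa_4H\D .
\]
Take an infinite path $x_0,x_1,\dots$ in $\Delta$.
It is bounded, so the running averages of $(x_t,x_{t+1})$ have a limit point of the form $(x_*,x_*)$.
Then $(x-x_*,x'-x_*)\in\bar C$ for every $(x,x')\in\Delta$.
Dividing $P$ by $10\kappa_4$, and multiplying $\pi$ by the same number, gives (a).
This leaves $\Lambda$ unchanged and changes only the constant in (b).
\end{proof}

\subsection{Counter Games}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
Let $i$ be the coarse coordinate.
For an outcome $o=(q',y,p)$, let $s(o)\in\frac1{J'}\Z$ be $\theta_i$ if $i$ is a clock, and a multiple of $1/J'$ nearest to $\eta_iy_i$ if $i$ is a counter.

The game $\Gamma'$ omits coordinate $i$ and has controls $(q,c)$ with $c\in\frac1{J'}\Z/\Z$.
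At the control $(q,c)$, a reading $g'$ extends to a reading $g$ of $\Gamma$ by rounding $c$ down to $\frac1J\Z$.
An outcome $o$ translates to $((q',c+s(o)),y',p)$, where $y'$ is $y$ restricted to the remaining counters.
A set belongs to $\A'((q,c),g')$ if its preimage under this translation belongs to $\A(q,g)$.
Then either player forces a set in $\Gamma'$ exactly when that player forces its preimage in $\Gamma$.

Map a position of $\Gamma$ to one of $\Gamma'$ by rounding coordinate $i$ down to $\frac1{J'}\Z$ and storing it in the control.
Pull both certificates back along this map, keeping the ranks.
The extended reading is within $1/J\le\rho$ in coordinate $i$.
It remains to make coordinate $i$ change by exactly $s(o)$.
For a counter, the noise can do this, because $\eta_i=0$ or $\nu\eta_i\ge1/J'$.
For a clock, take $N\ge\max(N',J')$.
Then $d\in\Theta_N(\theta)$ has $|J'd_i|\le\|J'\theta_i\|_\Z=0$, and its other coordinates form an admissible error for $\Gamma'$.
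\end{proof}

The next lemma splits a clock error into a change of duration and an error that the accelerated game tolerates.

\begin{lemma}[Splitting clock errors]\label{lem:split}
Let $\Gamma$ be slow and let $M\ge8b(l+1)\hat N^2/\nu$.
Every $d\in\Theta_M(\theta)$ can be written as $d=(\tau-1)\omega+d'$ with $|\tau-1|\le\nu/8$ and $d'\in(\tau/R)\,\Theta_{\hat N}(R\omega)$.
\end{lemma}

\begin{proof}
The case $l=0$ is trivial. Put $\hat\theta=R\omega$ and $f=Rd$, and note that $|\hat\theta|\le1$.
For $a\in\Z^l$ with $|a|\le M/b$, apply the definition of $\Theta_M$ to $ba$.
Since $\|ba\cdot\theta\|_\Z\le b|a\cdot\omega|$, this gives $|a\cdot f|\le|a\cdot\hat\theta|/M$.

For $|a|\le\hat N$, let $j(a)$ be an integer nearest to $a\cdot\hat\theta$, so $|j(a)|\le l\hat N$.
Among these $a$ with $j(a)\ne0$, let $a_0$ minimize $\|a\cdot\hat\theta\|_\Z$, and put $s=(a_0\cdot f)/(a_0\cdot\hat\theta)$.
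If there is no such $a$, put $s=0$.
Then $|s|\le1/M\le\nu/8$, and $f'=f-s\hat\theta$ satisfies
\begin{equation}\label{eq:split}
|a\cdot f'|\le2|a\cdot\hat\theta|/M\qquad\text{for }|a|\le M/b .
\end{equation}
Let $|a|\le\hat N$.
If $j(a)=0$, then \eqref{eq:split} gives $|a\cdot f'|\le2\|a\cdot\hat\theta\|_\Z/M$.
Otherwise let $a'=j(a_0)a-j(a)a_0$, so that $|a'|\le2l\hat N^2\le M/b$.
The integer parts cancel in $a'\cdot\hat\theta$, so the choice of $a_0$ gives $|a'\cdot\hat\theta|\le2l\hat N\|a\cdot\hat\theta\|_\Z$.
Since $a_0\cdot f'=0$, we have $|a\cdot f'|\le|a'\cdot f'|\le4l\hat N\|a\cdot\hat\theta\|_\Z/M$.

In both cases $|a\cdot f'|\le\|a\cdot\hat\theta\|_\Z/(2\hat N)$, so $f'\in\frac12\Theta_{\hat N}(\hat\theta)$.
Take $\tau=1+s\ge\frac12$ and $d'=f'/R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rewind}]
By backward induction on stacks, Demon secures a set exactly when Angel does not secure its complement.
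So either player forces $\hat Y$ in $\hat\Gamma$ exactly when that player secures $\hat Y$ from the empty stack.
Fix a player, and let $\hat Z$ be that player's certificate in $\hat\Gamma$, with ranks at most $\hat r_{\max}$.
Put $\hat\Theta=\Theta_{\hat N}(R\omega)$ and $\lambda_{\max}=(|\mathcal T|+1)R$, and take $M$ from Lemma~\ref{lem:split}.

\emph{The certificate.}
A \emph{record} consists of the following.
\begin{enumerate}
\item A \emph{base} $(q_0,\hat z,\hat\varphi,\hat r)\in\hat Z$ with a witness $(\hat g,\hat Y)$.
\item An open stack $o_1,\dots,o_t$ such that the player secures $\hat Y$ from it and from all its prefixes.
\item \emph{Durations} $\tau_1,\dots,\tau_t\in[1-\frac\nu8,1+\frac\nu8]$ and \emph{backlogs} $\lambda_c\in[0,R)$ for $c\in\mathcal T$. Their total is $\lambda=\sum_i\tau_i+\sum_c\lambda_c$.
\item Errors $\bar d\in(\lambda/R)\hat\Theta$ and $e\in\R^k$ with $|e|\le\beta$, where $\beta=\frac\nu4(\lambda_{\max}-\lambda+L-t)$.
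\end{enumerate}
By \eqref{eq:R}, $\lambda\le|\mathcal T|R+2L\le\lambda_{\max}$ for all $t\le L$, so $\beta\ge0$.
Let $t_j^=$ and $t_j^>$ count the outcomes on the stack with priority equal to $j$ and greater than $j$.
The record \emph{represents} the tuple $(q_t,z,\varphi,r)$ given by
\begin{align}
z&=\hat z+H\Big(\sum_c\lambda_cv_c+\sum_{i\le t}y_i+e\Big),\qquad
\varphi=\hat\varphi+t\theta^\circ+\lambda\omega+\bar d,\label{eq:rep}\\
r_j&=3R\big(\hat r_j+(\hat r_{\max}+1)t_j^>\big)+2\sum_{c:\,p_c=j}(R-\lambda_c)+L-t_j^= ,\label{eq:rank}
\end{align}
where \eqref{eq:rep} is read modulo $1$.
Let $Z$ be the set of represented tuples. Its ranks are nonnegative and bounded.

The number of discrete choices in a record, and the number of its real entries, are bounded in terms of the format.
Being a witness is a first-order condition on $\hat Z$.
The numbers $R$, $\hat r_{\max}$, $\eta_i$, $\omega_i$ and $t\theta^\circ_i\bmod1$ enter only as constants.
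So the size of $Z$ is bounded as claimed.
Records with $t=0$ and zero backlogs and errors show that every position of $\hat Z$ occurs in $Z$.
Hence the sets $Z$ of the two players together contain every position.

\emph{The witness.}
Given a record, use the reading $g_t$ and the set $Y$ of outcomes whose addition gives a stack from which the player secures $\hat Y$.
The player forces $Y$ at $(q_t,g_t)$ by Definition~\ref{def:accelerate}.
The offset of $z$ from $\hat z$ is at most $\mu(|\mathcal T|R+L+\beta)\le2\mu\lambda_{\max}=1/(2J)$.
Elements of $\hat\Theta$ have norm at most $R\mu$, so $|\lambda\omega+\bar d|\le2\mu\lambda_{\max}=1/(2J)$ as well.
Rounding $t\theta^\circ$ adds at most $1/(2J)$.
Thus $g_t$ is within $\rho+1/J$ of $(z,\varphi)$.

Let $o=(q',y,p)\in Y$ and $d\in\Theta_M(\theta)$. We construct a record for the next position.

\emph{Push.}
Write $d=(\tau-1)\omega+d'$ by Lemma~\ref{lem:split}.
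Append $o$ to the stack with duration $\tau$, and add $d'$ to $\bar d$.
Convexity of $\hat\Theta$ preserves the condition on $\bar d$.
Choose the noise $w$ to move each $e_i$ towards $0$ by $\min(\nu,|e_i|)$, and replace $e$ by $e+w$.
The bound $\beta$ drops by $\frac\nu4(\tau+1)\le\nu$ and stays nonnegative, so $|e|\le\beta$ still holds.
Now \eqref{eq:rep} describes the position $(q',z+H(y+w),\varphi+\theta+d)$.
If the stack is open, this is the new record.

Otherwise let its cycle have type $c$, length $\ell$ and total duration $\tau_{\mathrm{cyc}}$.
One of the next two operations is applied. Neither changes the position, because $b$ divides both $\ell$ and the length of the stack, and $b\theta^\circ\in\Z^l$.

\emph{Rewind, if $\lambda_c+\tau_{\mathrm{cyc}}<R$.}
Remove the cycle from the stack.
What remains is an open stack that ends in $q'$, and the player secures $\hat Y$ from all its prefixes.
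Add $\tau_{\mathrm{cyc}}$ to $\lambda_c$, and add $\sum_{\mathrm{cycle}}y_i-\tau_{\mathrm{cyc}}v_c$ to $e$.
This vector has norm at most $\ell\nu/8+\ell\nu/8$.
The total $\lambda$ is unchanged and $\beta$ grows by $\ell\nu/4$, so the result is a record.

\emph{Commit, if $\lambda_c+\tau_{\mathrm{cyc}}\ge R$.}
The result $(q',v_c,\hat p)$ of the stack lies in $\hat Y$.
Here $\lambda\ge R$, and $\hat d=(R/\lambda)\bar d$ lies in $\hat\Theta$.
The witness of the base gives $\hat w$ with $|\hat w|\le\nu/8$ and $\hat r'\preceq_{\hat p}\hat r$ such that
\[
(q',\ \hat z+RH(v_c+\hat w),\ \hat\varphi+R\omega+\hat d,\ \hat r')\in\hat Z .
\]
Make this the new base, with any of its witnesses, and empty the stack.
With $\tau_{\mathrm{all}}\le2L$ the total duration of the old stack, update
\[
\lambda_c\leftarrow\lambda_c+\tau_{\mathrm{all}}-R,\qquad
\bar d\leftarrow\bar d-\hat d,\qquad
e\leftarrow e+\textstyle\sum_{\mathrm{stack}}y_i-\tau_{\mathrm{all}}v_c-R\hat w .
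\]
The new backlog lies in $[0,2L)\subseteq[0,R)$.
The total $\lambda$ drops by exactly $R$, and $\bar d$ is multiplied by $(\lambda-R)/\lambda$, so its condition is preserved.
By \eqref{eq:R}, $e$ changes by at most $3L+\nu R/8\le\nu R/4$, while $\beta$ grows by at least $\nu R/4$.
So the result is a record, and substitution shows that \eqref{eq:rep} is unchanged.

\emph{Ranks.}
Let $j\ge p$ be one of the player's indices.
The push leaves \eqref{eq:rank} unchanged if $j>p$, and lowers it by $1$ if $j=p$.
It remains to show that the other two operations do not raise it.
\begin{itemize}
\item A rewind with $p_c<j$ changes nothing.
If $p_c=j$, the last term rises by at most $\ell$ and the middle term drops by $2\tau_{\mathrm{cyc}}\ge\ell$.
If $p_c>j$, the last term rises by at most $L$ and the first drops by at least $3R$.
\item A commit with $\hat p<j$ has $t_j^==t_j^>=0$, $p_c<j$ and $\hat r'_j\le\hat r_j$.
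If $\hat p=j$, then $t_j^>=0$ and $\hat r'_j\le\hat r_j-1$.
If $\hat p>j$, then $t_j^>\ge1$ and $\hat r'_j\le\hat r_{\max}$.
In these two cases the first term drops by at least $3R$, and the others rise by at most $2R+L\le3R$ together.
\end{itemize}
So the new ranks satisfy $r'\preceq_pr$, and $Z$ is a $(\rho+1/J,M)$-certificate.
It remains one for every larger $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Use induction on $k+l$, for all formats at once.

Let $k+l=0$. Consider the finite parity game in which Angel picks $Y\in\A(q)$, Demon picks an outcome in $Y$, and a player who cannot pick loses.
By positional determinacy \cite{EJ}, $Q$ splits into two regions, each won by one player with a positional strategy.
In her region, let $Y_q$ be the set that Angel picks.
In his region, let $Y_q$ be the set of all of Demon's replies at $q$.
It meets every member of $\A(q)$, so Demon forces it.
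In each region, the edges in the sets $Y_q$ form no cycle whose largest priority $j$ is an index of that player.
Let $r_j(q)$ be the largest number of edges of priority $j$ on a path from $q$ that has no larger priority.
These numbers are finite and satisfy \eqref{eq:order} along every edge, so they define certificates.

Let $k+l\ge1$. If $\Gamma$ is not slow, there are two cases.
Either some $\eta_i\ge N_0^{-l-1}$, and that counter is $J'$-coarse for $J'=JN_0^{l+1}/\nu$.
Or $\mu=0$, and every coordinate is $bJ$-coarse.
The induction hypothesis and Lemma~\ref{lem:absorb} then solve $\Gamma$ with tolerance $(k+l)/J$.

If $\Gamma$ is slow, the coordinate that attains $\mu$ has rate $\delta$ or increment $\pm\delta$ in $\hat\Gamma$.
It is $J'$-coarse there for $J'=8J/(\nu\delta)$.
So $\hat\Gamma$ is solved with tolerance $(k+l)/J$ in the same way, and Lemma~\ref{lem:rewind} adds $1/J$.
In every case $J'$ and the new formats are computably bounded in terms of the format of $\Gamma$.
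\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
Assume $l\ge1$.
Choose $a_1,\dots,a_l\in\Z^l$ of norm at most $M$ greedily, so that $a_j$ minimizes $\|a\cdot\theta\|_\Z$ outside the span of $a_1,\dots,a_{j-1}$.
Let $a_1^*,\dots,a_l^*$ be the dual basis.
If $a\in\Z^l$, $|a|\le M$ and $a\cdot a_j^*\ne0$, then $a$ lies outside that span, so
\begin{equation}\label{eq:greedy}
\|a_j\cdot\theta\|_\Z\le\|a\cdot\theta\|_\Z .
\end{equation}
There are finitely many possible bases. So $\sum_j|a\cdot a_j^*|\le c$ for all these $a$, with $c\ge1$ computable from $l$ and $M$.
Put $\sigma=\min(\gamma/c,\ 1/(4lM(c+1)))$.

Project the unit circle radially onto a regular polygon that has a vertex at $1$.
Measure arc length along the polygon from that vertex, normalized to total length $1$.
This sends the point at angle $s\in\T$ to $s+\psi(s)$, for a function $\psi:\T\to\R$.
As the number of sides grows, the supremum norm and the Lipschitz constant of $\psi$ tend to $0$ at a computable rate.
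Choose the polygon so that both are at most $\sigma$.
The value $s+\psi(s)\in\T$ is a semialgebraic function of the point on the circle, of size bounded in terms of $\sigma$. Define
\[
\chi(\varphi)=\varphi+\sum_j\psi(a_j\cdot\varphi)\,a_j^* .
\]
This moves $\varphi$ by at most $c\sigma\le\gamma$, which proves (1).
For (2), take $d=\sum_j\big(\psi(a_j\cdot(\varphi+\theta))-\psi(a_j\cdot\varphi)\big)a_j^*$.
By \eqref{eq:greedy}, $|a\cdot d|\le c\sigma\|a\cdot\theta\|_\Z\le\|a\cdot\theta\|_\Z/M$.

For (3), the point $\varphi'=\chi(\varphi)$ satisfies $a_j\cdot\varphi'=a_j\cdot\varphi+\psi(a_j\cdot\varphi)$ in $\T$ for all $j$, and it is within $1/(4lM)$ of $(\varphi_i+\psi(\varphi_i))_i$.
These conditions are semialgebraic in $(E_\varphi,\varphi')$, because the point at angle $a_j\cdot\varphi$ is a monomial in the entries of $E_\varphi$ and their conjugates.
They also determine $\varphi'$.
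Indeed, two solutions differ by a vector $f$ with $|f|\le1/(2lM)$ and all $a_j\cdot f\in\Z$. This forces all $a_j\cdot f=0$, so $f=0$.
\end{proof}

\subsection{The Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Pi$ be a nonempty bounded winning policy with margin $\varepsilon$.
Apply Lemma~\ref{lem:normal} to its transitions, and fix a vector $y(x,x')$ as in (a) for each transition.
Choose $\theta$ with $U=E_\theta$.
Let $\gamma$ be the largest reciprocal of an integer with $\gamma\le1/100$ and $63\kappa\gamma\le\varepsilon$.

\emph{The counter game.}
The game $\Gamma$ has control set $Q$ and $n'$ clocks with increment $\theta$.
It has $2n'$ counters, which are the real and imaginary parts of a vector $z\in\C^{n'}$, taken in $[-\frac12,\frac12)$.
Both parts of $z_i$ have rate $\eta_i$.
Put $\nu=\gamma$ and $J=(3n+1)/\gamma$.
The outcomes are all $(q',y,p)$ such that the real coordinates of $y$ lie in $[-1,1]\cap\gamma\Z$.
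Let $[\cdot]$ round to this grid.

Consider a reading $g=(z_g,\varphi_g)$, a pair $((q,x),X)\in\Pi$ and a \emph{correction} $c\in\C^{n'}$ with
\begin{equation}\label{eq:avail}
|z_g-E_{\varphi_g}^{-1}\xi(x)|\le7\gamma,\qquad|c|\le4\gamma .
\end{equation}
They generate the set of outcomes
\begin{equation}\label{eq:gen}
\big\{\big(q',\,[E_{\varphi_g}^{-1}y(x,x')+c],\,\pr(q)\big):(q',x')\in X\big\}.
\end{equation}
Let $\A(q,g)$ consist of all supersets of such sets.
The format of $\Gamma$ is bounded in terms of $n$, $m$ and $\varepsilon$.
By Theorem~\ref{thm:counter}, there are $(\gamma,M)$-certificates $Z_A$ for Angel and $Z_D$ for Demon that together contain every position.
Their sizes and $M$ are computably bounded in terms of $n$, $m$ and $\varepsilon$.

The following estimates in the norm of $\C^{n'}$ are used below.
Rounding changes a vector by at most $\gamma$.
The noise, and the error in reading $z$, are each at most $2\gamma$.
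Changing $\varphi$ by $\gamma$ changes $E_\varphi^{\pm1}f$ by at most $0.7\gamma$ when $|f|\le\frac1{10}$.
All counter values that occur have modulus at most $0.4$, so no counter wraps around.

\emph{Step 1: Demon's certificate avoids the policy.}
We claim that no position $(q,z,\varphi)$ of $Z_D$ satisfies
\begin{equation}\label{eq:track}
|h|\le4\gamma,\qquad\text{where }h=z-E_\varphi^{-1}\xi(x)\text{ for some }(q,x)\in\dom\Pi .
\end{equation}
Suppose that one does, and fix a winning strategy from $(q,x)$ that uses only pairs of $\Pi$.
Let $X$ be its move, and let $(g,Y)$ be Demon's witness.
The pair $((q,x),X)$ and the correction $c=-h$ satisfy \eqref{eq:avail}, since $2\gamma+4\gamma+0.7\gamma\le7\gamma$.
Demon forces $Y$, so $Y$ meets the set \eqref{eq:gen}, in an outcome that comes from some $(q',x')\in X$.
For this outcome and $d=0$, the certificate gives a next position $(q',z',\varphi+\theta)$ with ranks $r'\preceq_{\pr(q)}r$.
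By (a), $E_{\varphi+\theta}^{-1}\xi(x')=E_\varphi^{-1}(\xi(x)+Hy(x,x'))$. Therefore
\[
z'-E_{\varphi+\theta}^{-1}\xi(x')=(I-H)h+Hf\qquad\text{with }|f|\le0.7\gamma+\gamma+2\gamma\le4\gamma .
\]
So \eqref{eq:track} holds again, now for $(q',x')$.
Repeating this builds an infinite play that follows the winning strategy.
Its largest recurring priority $j$ is even.
Demon's rank $r_j$ then eventually never increases and drops by at least $1$ infinitely often, which is impossible.

\emph{Step 2: the map.}
Take $\chi$ from Lemma~\ref{lem:chart} for $\theta$, $M$ and $\gamma$, and define
\[
Z=\big\{\big(q,\ x_*+\pi(E_\varphi z+e),\ r\big):\ \varphi\in\T^{n'},\ (q,z,\chi(\varphi),r)\in Z_A,\ e\in\C^{n'},\ |e|\le52\gamma\big\}.
\]
The angle $\varphi$ enters only through $(E_\varphi,\chi(\varphi))$.
So the size of $Z$ is at most a computable function of $n$, $m$ and $\varepsilon$.
Let $(q,x)\in\dom\Pi$.
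The position $(q,\xi(x),\chi(0))$ satisfies \eqref{eq:track}, so it does not occur in $Z_D$ and must occur in $Z_A$.
Taking $\varphi=0$ and $e=0$ shows that $Z$ covers $(q,x)$.

\emph{Step 3: $Z$ is a ranked subvalue map.}
Let $(q,x,r)\in Z$ be given by $\varphi$, $z$ and $e$, and let $(g,Y)$ be a witness of $(q,z,\chi(\varphi),r)\in Z_A$.
Then $Y$ contains a set \eqref{eq:gen} generated by some $((q,x_0),X)\in\Pi$ and some correction $c$.
The angle $\varphi_g$ is within $2\gamma$ of $\varphi$.
So $h=E_\varphi z-\xi(x_0)$ satisfies $|h|\le2\gamma+7\gamma+1.4\gamma\le11\gamma$.

Put $f=h+e$. Then $x=x_0+\pi f$ and $|f|\le63\gamma$.
By (b), $(\pi f,\pi\Lambda f)\in\varepsilon C$, so the margin gives
\[
X+\pi\Lambda f\in\M(q,x).
\]
It suffices to show that this set is contained in $\Next_Z(q,r)$.

Let $(q',x_0')\in X$, let $y=y(x_0,x_0')$, and let $\tilde y=[E_{\varphi_g}^{-1}y+c]$.
Apply the certificate to the outcome $(q',\tilde y,\pr(q))$ and to the clock error from Lemma~\ref{lem:chart}(2).
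It gives a noise $w$ and ranks $r'\preceq_{\pr(q)}r$ with
\[
(q',z',\chi(\varphi+\theta),r')\in Z_A,\qquad z'=z+H(\tilde y+w).
\]
The vector $\tilde w=E_\varphi(\tilde y+w)-y$ satisfies $|\tilde w|\le1.4\gamma+4\gamma+\gamma+2\gamma\le9\gamma$. By (a),
\[
E_{\varphi+\theta}z'=U\big(\xi(x_0)+h+H(y+\tilde w)\big)=\xi(x_0')+Uh+UH\tilde w .
\]
Define $e'=\xi(x_0')+\Lambda f-E_{\varphi+\theta}z'$. Then $e'=\Lambda e+(\Lambda-U)h-UH\tilde w$, and (c) gives
\[
|e'_i|\le(1-\tfrac12\eta_i)\,52\gamma+\tfrac32\eta_i\cdot11\gamma+\eta_i\cdot9\gamma\le52\gamma .
\]
Finally, $x_0'+\pi\Lambda f=x_*+\pi(E_{\varphi+\theta}z'+e')$.
So $(q',x_0'+\pi\Lambda f,r')\in Z$, as required.
\end{proof}

\subsection{Parametric Synthesis}

\begin{proof}[Proof of Theorem~\ref{thm:parametric}]
Compute $N=N(n,m,\varepsilon)$.
List the finitely many $\PR$ formulas $\Phi_i(\mathsf c,q,x,r)$ of length at most $N$, with fresh variables $\mathsf c$ in place of their constants.
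Since $\alpha$ is loop-free and has polynomial solutions, the axioms of \dGL{} \cite{Platzer} effectively turn $\langle\alpha\rangle\psi$ into a formula of real arithmetic whenever $\psi$ is one.
So there is a computable first-order formula $V_i(\mathsf p,\mathsf c)$ which says that $\Phi_i(\mathsf c,\cdot)$ is a ranked subvalue map for $\mathsf p$.
Obtain $Z$ by eliminating the quantifiers from
\[
\bigvee_i\exists\mathsf c\,\big(V_i(\mathsf p,\mathsf c)\land\Phi_i(\mathsf c,q,x,r)\big).
\]
For each $\mathsf p$, this is the union of all ranked subvalue maps of size at most $N$.
Lemma~\ref{lem:sound} gives (1), and Theorem~\ref{thm:main} gives (2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $W$ be Angel's winning region for $K'_q$ and $D'$.
Let $\Pi$ consist of the pairs $(s,X)$ such that $s\in W$ and $X\subseteq W$ is exactly the set of positions that can result from some way for Angel to play one round of that game.
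Winning strategies stay in $W$, so $\dom\Pi=W$ and Angel wins using only pairs of $\Pi$.
The domain is bounded because $K'$ is.

Every $(e,e')\in\varepsilon C$ has $e'=Ae+Bv+w_0$, with $(e,v)\in\varepsilon\conv(K'-K')$ and $w_0\in\varepsilon\conv(D'-D')$.
Suppose that $((q,x),X)\in\Pi$ arises from the input $u$.
At $(q,x+e)$, Angel plays $u+v$, which $K_q$ allows.
If Demon picks $w\in D$, the new state is $Ax+Bu+(w-w_0)+e'$, and $w-w_0\in D'$.
If Angel owns $q$, she picks the mode that she would have picked after $w-w_0$.
So she forces $X+e'$.
The case $e=e'=0$ shows that $\Pi$ is a policy of the game for $K_q$ and $D$, and the general case gives the margin.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:latency}]
Let $\Phi_u(t,x)$ be the solution under the input $u$.
Let $S^+$ consist of the points $\Phi_u(t,x)$ such that $x\in S$, $0\le t\le T_0$, and $u$ is an input that forces $S$ from $x$ in the patient game.
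This is a first-order definition.
The set contains $S$, and all its points are safe.
At $\Phi_u(t,x)$, Angel plays $u$ again.
After a duration $t'\le T$, the state is $\Phi_u(t+t',x)$.
It lies in $S^+$ by definition if $t+t'\le T_0$, and it lies in $S\subseteq S^+$ otherwise.
\end{proof}

\end{document}
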